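# The CurvZO Bound Holds at Initialization: A Descent-Free Proof for Curvature-Guided Sparse Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

CurvZO (Wang, Chen and Tang, 2026) fine-tunes language models with sparse zeroth-order (ZO) updates. Its main theorem bounds the smallest expected squared gradient norm by an $\mathcal O(1/T)$ term, a variance floor $2CM^2/(3B)$, and an $\mathcal O(d\epsilon^2)$ remainder. The original proof is a descent analysis of a smoothed objective. We give a short proof that analyzes no update at all. The variance of a Gaussian ZO estimator controls the gradient that it estimates, so the floor and the remainder already bound the squared gradient norm at the starting point. This proves the theorem with its stated constants, for every valid variance constant $C$, with or without clipping of the sampling probabilities. The remainder is at most $48L^2d\epsilon^2$. The $\mathcal O(1/T)$ term, the stepsize condition and the Hessian assumption can all be dropped.

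## 1 Introduction

ZO optimization replaces backpropagation by differences of loss values, which lets large language models be fine-tuned with little more memory than inference needs (Malladi et al., 2023). The price is a noisy gradient estimate. To reduce the noise, CurvZO perturbs only $B$ of the $d$ coordinates on average, favoring those with large diagonal Fisher information $F_{ii}$.

The guarantee for this method is Theorem 3.8 of Wang et al. (2026). For an $L$-smooth loss with Lipschitz Hessian, stepsize $1/(3L)$, perturbation scale $\epsilon$ and variance-minimizing sampling, it states that

$$
\min_{0\le t\le T}\mathbb E\|\nabla\mathcal L(\omega_t)\|^2\le\frac{12L(\mathcal L(\omega_0)-\mathcal L^*)}{T+1}+\frac{2CM^2}{3B}+\mathcal O(d\epsilon^2).\tag{1}
$$

Here $M$ bounds $\sum_i\sqrt{F_{ii}(\omega_t)}$, and $C$ is the constant in the coordinate-wise variance bound, Eq. (5) below.

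The proof given there has many parts. It expands the bias and mixed moments of the estimator, introduces a smoothed loss, derives and telescopes a descent inequality, and returns to the original loss. We therefore ask: *how much of the optimization dynamics does Eq. (1) depend on?*

A one-line observation suggests the answer. If no probability is clipped, then $\pi_i=B\sqrt{F_{ii}}/\sum_j\sqrt{F_{jj}}\le1$, and Jensen's inequality gives

$$
\|\nabla\mathcal L(\omega_0)\|^2\le\sum_iF_{ii}\le\sum_i\frac{F_{ii}}{\pi_i}\le\frac{M^2}{B}.\tag{2}
$$

This proves Eq. (1) for unclipped probabilities and $C\ge3/2$. It already covers the case computed in the original proof, which substitutes the unclipped probabilities and uses a second-moment constant of at least $3$ (Wang et al., 2026, Appendices G and D).

The statement of the theorem also allows clipping and smaller values of $C$. In this work we prove it in that generality, again using only the point $\omega_0$. Our contributions are the following.

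- **A Descent-Free Proof.** We derive Eq. (1) from Bessel's inequality, one Gaussian integration by parts, and the Lipschitz continuity of the gradient. We use no lemma or proposition of the original paper.
- **A Stronger Statement.** The bound holds without the $\mathcal O(1/T)$ term, for every stepsize and every $\epsilon>0$, with an explicit remainder and no condition on the Hessian.

## 2 Preliminaries

### 2.1 Sparse Zeroth-Order Optimization

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be the average of the losses $\mathcal L(\omega;x,y)$ over a finite dataset $\mathcal D$, and let $\mathcal L^*=\inf\mathcal L$. A uniformly sampled minibatch $\mathcal B$ satisfies $\mathbb E_{\mathcal B}\mathcal L(\omega;\mathcal B)=\mathcal L(\omega)$. The diagonal Fisher information is $F_{ii}(\omega)=\mathbb E_{(x,y)}[(\partial_i\mathcal L(\omega;x,y))^2]$.

Given $\pi\in(0,1]^d$, draw $m_i\sim\mathrm{Bernoulli}(\pi_i)$, $z\sim\mathcal N(0,I_d)$ and $\mathcal B$, all independently, and set $v=m\odot z$. The response in a direction $u$ and the gradient estimator are

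$$
\Delta(u)=\frac{\mathcal L(\omega+\epsilon u;\mathcal B)-\mathcal L(\omega-\epsilon u;\mathcal B)}{2\epsilon},\qquad\tilde g_i=\Delta(v)\frac{v_i}{\pi_i}.\tag{3}
$$

From a given point $\omega_0$, CurvZO iterates $\omega_{t+1}=\omega_t-\eta\tilde g^t$, where $\tilde g^t$ is the estimator at $\omega_t$. At a fixed point $\omega$, expectations and variances are over $(m,z,\mathcal B)$.

### 2.2 Descent and Variance in ZO

Descent on a Gaussian smoothing of the loss is the method of Nesterov and Spokoiny (2017) and Ghadimi and Lan (2013). Ohta et al. (2020) apply it to masked perturbations, and Wang et al. (2026) follow the same pattern. We know of no other published proof of Eq. (1).

The most direct alternative we know is the biased SGD analysis of Ajalloeian and Stich (2020), which avoids the smoothed loss. It still needs a bias estimate, a variance bound along the whole trajectory, a descent inequality and a telescoping sum. Both routes also pass through $\sum_iF_{ii}/\pi_i$, which can exceed $M^2/B$ under clipping.

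We instead bound the variance from below, with classical tools. Hermite expansions of Gaussian variances appear in Chernoff (1981), lower bounds in terms of averaged derivatives in Cacoullos (1982), and the integration by parts formula in Stein (1981). It is also known that the variance of Gaussian ZO estimators grows with the squared gradient norm (Berahas et al., 2022). What we add is the observation that this effect alone implies Eq. (1), and a pairing of coordinates that handles clipping.

## 3 Descent-Free Analysis of CurvZO

### 3.1 Sampling Rule and Variance Constant

**Variance-Minimizing Sampling.** For a budget $0<B\le d$, the rule in the theorem is

$$
\pi_i=\min\{1,\,c\sqrt{F_{ii}}\},\qquad\text{with $c>0$ chosen so that }\sum_i\pi_i=B.\tag{4}
$$

It minimizes $\sum_iF_{ii}/\pi_i$ under the budget, because each $\pi_i$ is the unique minimizer of $F_{ii}/p+p/c^2$ over $p\in(0,1]$. Rules of this form are familiar from gradient sparsification (Wangni et al., 2018). Since Eq. (3) divides by $\pi_i$, we take every $F_{ii}>0$. A coordinate with $F_{ii}=0$ has zero partial derivative and is not perturbed, so it can be omitted.

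**Admissible Constants.** We call $C$ *admissible at $\omega$* if the estimator at $\omega$ satisfies

$$
\mathrm{Var}(\tilde g_i)\le C\,\frac{F_{ii}}{\pi_i},\qquad i=1,\dots,d.\tag{5}
$$

This is the condition that specifies $C$ in Eq. (1), so that constant is in particular admissible at $\omega_0$. We treat all admissible constants, including the smallest one,

$$
C_\star(\omega)=\max_i\frac{\pi_i\mathrm{Var}(\tilde g_i)}{F_{ii}}.
$$

For $C_\star$, Eq. (5) holds by definition, so no variance estimate has to be imported. Moreover, $C_\star(\omega)$ is finite for nonnegative losses such as cross-entropy. Indeed, $0\le\mathcal L(\cdot\,;\mathcal B)\le|\mathcal D|\,\mathcal L$, and an $L$-smooth function grows at most quadratically. Hence $|\tilde g_i|$ is bounded by a polynomial in $\|z\|$.

### 3.2 Convergence Analysis

We need one regularity condition, and only on the average loss.

**Assumption 3.1 (Smoothness).** For all $\omega,\omega'\in\mathbb R^d$, we have $\|\nabla\mathcal L(\omega)-\nabla\mathcal L(\omega')\|\le L\|\omega-\omega'\|$.

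All the work is in the following statement about a single point.

**Lemma 3.2 (The Variance Floor Bounds the Gradient).** *Let Assumption 3.1 hold, and fix $\omega\in\mathbb R^d$ and $\epsilon>0$. Let $\pi$ be given by Eq. (4), let $M\ge\sum_i\sqrt{F_{ii}(\omega)}$, and let $C$ be admissible at $\omega$. Then*

$$
\|\nabla\mathcal L(\omega)\|^2\le\frac{2CM^2}{3B}+48L^2d\epsilon^2.\tag{6}
$$

Appendix A contains the proof. The idea is visible for a linear loss with gradient $g$. When coordinate $i$ is selected,

$$
\pi_i\tilde g_i=g_iz_i^2+\sum_{j\ne i}m_jg_j\,z_iz_j .
$$

These terms are uncorrelated, so their variances add. The first contributes $2g_i^2$, which controls an unclipped coordinate. A clipped coordinate $j$ is always selected, so it contributes $g_j^2$ to the variance of every other coordinate and can be controlled there.

Evaluating the lemma at the starting point gives the main result.

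**Theorem 3.3.** *Let Assumption 3.1 hold. Run CurvZO from $\omega_0$ with any stepsize, any $\epsilon>0$, and the sampling rule in Eq. (4). Let $M\ge\sum_i\sqrt{F_{ii}(\omega_0)}$, and let $C$ be admissible at $\omega_0$. Then for every $T\ge0$,*

$$
\min_{0\le t\le T}\mathbb E\|\nabla\mathcal L(\omega_t)\|^2\le\frac{2CM^2}{3B}+48L^2d\epsilon^2.\tag{7}
$$

*In particular, Eq. (1) holds.*

The deduction is in Appendix B.

### 3.3 Scope of the Bound

The proofs do not depend on the remarks in this subsection.

**Other Sampling Probabilities.** Setting $K=\emptyset$ in Appendix A, and stopping before Eq. (5) is applied, gives for every $\pi\in(0,1]^d$

$$
\|\nabla\mathcal L(\omega)\|^2\le\frac23\sum_i\pi_i\mathrm{Var}(\tilde g_i)+48L^2d\epsilon^2.\tag{8}
$$

This includes probabilities computed from online curvature scores.

**Other Conventions for $C$.** By Eq. (8), Theorem 3.3 also holds if $C$ is only required to satisfy $\mathbb E\|\tilde g^0\|^2\le CM^2/B$, the form in which the original proof uses it. It holds as well if $C$ is computed after discarding the finite-difference error, as in Appendix D of Wang et al. (2026). For that convention, apply Lemma 3.2 to the linearizations of the losses at $\omega_0$, which have the same gradient and Fisher information there.

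**No Uniform Constant Is Needed.** For the single loss $\mathcal L=\|\omega\|^2/2$ with $d=B=2$, we have $\tilde g_1=\omega_1z_1^2+\omega_2z_1z_2$, where subscripts denote coordinates. Thus $C_\star(\omega)\ge2+\omega_2^2/\omega_1^2$, and no constant is admissible everywhere. Theorem 3.3 still applies, because it needs $C$ at one point only.

## 4 Conclusion

The CurvZO convergence bound follows from a variance inequality at the initial point. The proof needs no smoothed objective, Taylor expansion, descent inequality or telescoping sum. It keeps the stated variance floor, covers clipping and minibatch noise, and makes the remainder explicit.

## 5 Limitations

Since Eq. (1) holds before the first update, it does not certify that training reduces the gradient. This concerns the bound only and has no bearing on the reported empirical performance of CurvZO. A floor that shrinks with the stepsize would be a different statement and would need an analysis of the dynamics. As in the original proof, the floor $2CM^2/(3B)$ refers to sampling with the exact Fisher diagonal. For estimated scores we prove Eq. (8).

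## Impact Statement

This paper clarifies an existing theoretical guarantee. It introduces no new algorithm, model or dataset.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Berahas, A. S., Cao, L., Choromanski, K., and Scheinberg, K. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22:507–560, 2022.

Cacoullos, T. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability*, 10(3):799–809, 1982.

Chernoff, H. A note on an inequality involving the normal distribution. *Annals of Probability*, 9(3):533–535, 1981.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Malladi, S., Gao, T., Nichani, E., Damian, A., Lee, J. D., Chen, D., and Arora, S. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

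Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

Ohta, M., Berger, N., Sokolov, A., and Riezler, S. Sparse perturbations for improved convergence in stochastic zeroth-order optimization. arXiv:2006.01759, 2020.

Stein, C. M. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

Wang, S., Chen, Z., and Tang, M. CurvZO: Adaptive curvature-guided sparse zeroth-order optimization for efficient LLM fine-tuning. arXiv:2603.21725, 2026.

Wangni, J., Wang, J., Liu, J., and Zhang, T. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*, 2018.

## A Proof of Lemma 3.2

Write $g=\nabla\mathcal L(\omega)$. We define a vector $h$ of regression coefficients, bound its norm, and show that it is close to $g$.

Let $\tau=M/B$ and $K=\{j:\sqrt{F_{jj}}>\tau\}$. Eq. (4) gives $B\le cM$, so $c\tau\ge1$ and $\pi_j=1$ for all $j\in K$. Since $\sum_j\sqrt{F_{jj}}\le B\tau\le d\tau$, we can fix an index $k\notin K$. Give each coordinate $j$ a partner: $i(j)=j$ if $j\notin K$, and $i(j)=k$ if $j\in K$.

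Let $v^{(i)}$ be $v$ with its $i$-th entry replaced by $z_i$. Noting that $\mathrm{Var}(z_iz_j)=1+\delta_{ij}$, define

$$
X_i=z_i\,\Delta(v^{(i)}),\qquad h_j=\frac{\mathrm{Cov}(X_i,\,z_iz_j)}{1+\delta_{ij}}\quad\text{with }i=i(j).
$$

**Step 1: Bounding $\|h\|$.** Conditionally on $m_i=1$, the estimator $\tilde g_i$ has the law of $X_i/\pi_i$. The law of total variance gives $\mathrm{Var}(\tilde g_i)\ge\pi_i\mathrm{Var}(X_i/\pi_i)$, and hence

$$
\mathrm{Var}(X_i)\le\pi_i\mathrm{Var}(\tilde g_i)\le CF_{ii}.
$$

For fixed $i$, the products $z_iz_1,\dots,z_iz_d$ are uncorrelated. Bessel's inequality therefore yields

$$
\sum_{j:\,i(j)=i}(1+\delta_{ij})\,h_j^2\le\mathrm{Var}(X_i)\le C\tau\sqrt{F_{ii}}\qquad(i\notin K).\tag{9}
$$

The case $i=k$ also shows that

$$
h_j^2\le C\tau\sqrt{F_{kk}}\le C\tau\sqrt{F_{jj}}\qquad(j\in K).\tag{10}
$$

Adding the $d$ inequalities in Eqs. (9) and (10) counts each $h_j^2$ exactly twice. Thus

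$$
2\|h\|^2\le C\tau M=\frac{CM^2}{B}.\tag{11}
$$

**Step 2: Comparing $h$ with $g$.** Fix $j$ and let $i=i(j)$. Either $j=i$ or $\pi_j=1$, so the $j$-th entry of $v^{(i)}$ is $z_j$. The weight $w=(z_i^2+\delta_{ij})/(1+\delta_{ij})$ satisfies

$$
\mathbb Ew=1,\qquad\mathbb Ew^2\le3,\qquad z_jw-\partial_{z_j}w=\frac{z_i(z_iz_j-\delta_{ij})}{1+\delta_{ij}}.
$$

The last identity gives $h_j=\mathbb E[\Delta(v^{(i)})(z_jw-\partial_{z_j}w)]$, and shows that the second factor is odd in $z$. Averaging over $\mathcal B$, using the symmetry $z\mapsto-z$, and integrating by parts, we get

$$
h_j=\frac1\epsilon\,\mathbb E\big[\mathcal L(\omega+\epsilon v^{(i)})\,(z_jw-\partial_{z_j}w)\big]=\mathbb E\big[w\,\partial_j\mathcal L(\omega+\epsilon v^{(i)})\big].
$$

The second equality is $\mathbb E[z_jf]=\mathbb E[\partial_{z_j}f]$ for $f=w\,\mathcal L(\omega+\epsilon v^{(i)})$. It applies because $f$ is $C^1$ in $z$, and $f$ and its gradient grow at most polynomially.

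By Cauchy–Schwarz, followed by Assumption 3.1 and $\|v^{(i)}-v\|\le|z_i|$,

$$
(h_j-g_j)^2\le3\,\mathbb E\big[(\partial_j\mathcal L(\omega+\epsilon v^{(i)})-g_j)^2\big]\le6\,\mathbb E\big[(\partial_j\mathcal L(\omega+\epsilon v)-g_j)^2\big]+6L^2\epsilon^2.
$$

Sum over $j$ and apply Assumption 3.1 again. Since $\mathbb E\|v\|^2\le d$,

$$
\|h-g\|^2\le6L^2\epsilon^2\,\mathbb E\|v\|^2+6L^2d\epsilon^2\le12L^2d\epsilon^2.\tag{12}
$$

Finally, the inequality $(a+b)^2\le\frac43a^2+4b^2$ and Eqs. (11) and (12) give

$$
\|g\|^2\le\frac43\|h\|^2+4\|h-g\|^2\le\frac{2CM^2}{3B}+48L^2d\epsilon^2.\qquad\blacksquare
$$

## B Proof of Theorem 3.3

The minimum over $0\le t\le T$ is at most its term at $t=0$, so Lemma 3.2 at $\omega_0$ gives Eq. (7). Adding the nonnegative quantity $12L(\mathcal L(\omega_0)-\mathcal L^*)/(T+1)$ to the right-hand side gives Eq. (1). $\blacksquare$
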